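\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\fP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hout}{h_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\otil}{\widetilde{O}}

\title{The Price of an Unknown Disagreement Coefficient\\
in Corruption Robust Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
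We study streaming active learning when an oblivious adversary spends a total
label corruption $C$ over $n$ rounds. On clean data, RobustCAL requests a number
of labels proportional to the disagreement coefficient $\theta^*$ of the best
hypothesis, without knowing $\theta^*$. Chen, Du and Jamieson kept this property
under corruption, at an extra label cost linear in $C$. We determine how far that
cost can be reduced. Suppose that $C\le\alpha n$ for a fixed $\alpha<1/2$, and that
the learner must reach the accuracy of passive learning. For every VC class with
infinite star number, the optimal worst-case overhead over the RobustCAL bound is,
up to logarithms, a factor
\[
(1/\eps)^{1/(\lceil 1/\alpha\rceil-2)},
\]
where $\eps$ is the target accuracy. For every other VC class it is
polylogarithmic. The lower bound holds with noiseless targets, a known marginal
and arbitrarily long streams. The matching algorithm is agnostic. We also
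characterize how the exponent can depend on the actual, unknown fraction $C/n$.
\end{abstract}

\section{Introduction}

An active learner watches a stream of unlabeled examples and decides on the spot
which labels to buy. How much it saves depends on the target. For intervals on
$[0,1]$ with uniform data, a target of length $w$ can be learned to error $\eps$
from about $1/w+\log(1/\eps)$ labels, while very short targets need about $1/\eps$
\citep{dasgupta05,bhw08}. So worst-case bounds promise nothing for this class, and
useful guarantees are stated through the disagreement coefficient $\theta^*$
\emph{of the best hypothesis}. RobustCAL \citep{bbl09,dhm07,hanneke14} uses
$\otil(L^*)$ labels, where
\[
L^*=\theta^*\,(1+R^*/\eps)^2
\]
and $R^*$ is the best risk in the class. It does not need to be told $\theta^*$.

Chen, Du and Jamieson \citep{cdj21} asked what remains of this guarantee when an
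adversary corrupts the labels, with total corruption $C$ over $n$ rounds. For
$n=\widetilde\Theta(\eps^{-2})$, their algorithm CALruption has excess risk
$\eps+O(C/n)$ and uses at most $\otil(L^*+\theta^*C)$ labels.\footnote{Their
Theorem 5.1 evaluates the coefficient at a radius that grows with $C/n$, and it
discounts lightly corrupted epochs by $R^*$. For concentrated corruptions the
bound is still at least $C$.} For passive learning they prove the better accuracy
$\eps+O(R^*C/n)$. They do not address whether the label bound has to depend on $C$.

We show that it has to, and that the right dependence is a multiplicative factor
whose \emph{exponent} is governed by $C/n$. The reason is as follows. A learner
that does not know $\theta^*$ must increase its spending when the target looks hard.
The adversary can make an easy target look hard for $C$ rounds, so each increase
takes $C$ rounds to justify. The stream has room for only about $n/C$ increases,
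and together they must take the spending from $1$ to $1/\eps$. One of them is
therefore by a factor of about $(1/\eps)^{C/n}$.

\paragraph{Our contributions:}
Fix $\alpha\in(0,1/2)$, suppose $C\le\alpha n$, and put
$k_\alpha=\lceil1/\alpha\rceil-2$.
\begin{itemize}
\item For intervals, a learner with accuracy $\eps+O(R^*C/n)$ and label bound
$\Gamma L^*$ must have $\Gamma=\Omega(\eps^{-1/k_\alpha})$. A learner that is only
as accurate as CALruption must still have
$\Gamma=\Omega(\eps^{-1/\lceil1/\alpha\rceil})$. More unlabeled data does not help
(Section~\ref{sec:lower}).
\item Up to logarithms, the same bounds hold for \emph{every} VC class with
infinite star number, that is, whenever $\theta^*$ is not bounded by a constant of
the class (Section~\ref{sec:general}).
\item The exponent $1/k_\alpha$ is exact. We give an agnostic algorithm with
accuracy $\eps+O(R^*C/n)$ that uses $\otil(L^*\eps^{-1/k_\alpha})$ labels. It uses
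only $\otil(L^*)$ labels if $C\le n/\log(1/\eps)$ or if the star number is finite.
More generally, for nondecreasing $\kappa$ with $\kappa(0+)=0$, an overhead
$\eps^{-\kappa(C/n)}$ is attainable, up to an arbitrarily small loss in the
exponent, if and only if $\sum_i\kappa(a_i)\ge1$ whenever $\sum_i a_i\ge1-2\alpha$
(Section~\ref{sec:algo}).
\end{itemize}

\paragraph{Related work:}
The model and the closest results are those of \citep{cdj21}, who build on
corruption robust bandits \citep{gkt19}. We know of no earlier lower bound on the
label cost of corruption in this model. For pool-based learning under poisoning,
Balcan et al.\ \citep{bbhs22} obtain a query bound that is again linear in the
number of corrupted points. Bressan et al.\ \citep{bressan26} study active learning
on corrupted graphs. In both settings the corrupted data is given at once, so the
timing constraint studied here does not arise. Hanneke \citep{hanneke25} improves
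the $(R^*/\eps)^2$ term of $L^*$ on clean data. Our lower bounds have $R^*=0$ and
are unaffected.

Several of our ingredients have a history. Hiding the target among many disjoint
alternatives is the argument of Dasgupta \citep{dasgupta05}, which Hanneke and Yang
\citep{hy15} developed into the star number. Our Ramsey argument is the extraction
of an indiscernible sequence, a standard step in model theory \citep{simon15}.
Factors of the form $M^{1/k}$ are familiar from bandits with $k$ batches
\citep{perchet16,gao19}. There the batches are imposed, whereas our learner may
adapt after every round. Castiglioni and Stradi \citep{cs26} hide feedback during a
time window to bound the cost of an unknown $C$ in pricing. Our lower bound holds
even when the corruption budget is known. A threshold at $1/3$ also appears in
feedback coding and in searching with lies \citep{berlekamp64,sw92}. Our algorithm
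uses pairwise comparisons in the style of Scheff\'e tournaments \citep{dl01}. It
keeps a growing list of guesses and never backtracks, an idea used in interactive
coding \citep{br11}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General protocol:}
The learner knows $n$ and a class $\calH$ of maps $\mathcal X\to\{0,1\}$ with VC
dimension $1\le d<\infty$. We make the usual measurability assumptions. In round
$t$ the learner sees $x_t\sim\nu$ and decides immediately whether to request $y_t$.
After round $n$ it outputs a classifier $\hout$. It may be randomized and improper.

\paragraph{Oblivious adversary model:}
We use the model of \citep{cdj21}. The clean distribution $\mathcal D_*$ has
marginal $\nu$ and $\fP(y=1\mid x)=\eta_*^x$. Before round one, the adversary fixes
functions $\eta_1,\dots,\eta_n$. The pairs $(x_t,y_t)$ are independent, with
$y_t\sim\mathrm{Ber}(\eta_t^{x_t})$. We put $c_t=\sup_x|\eta_t^x-\eta_*^x|$ and
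$C=\sum_t c_t$.

\paragraph{Other notations:}
The risks of $h$ under $\mathcal D_*$ and in round $t$ are $R_*(h)$ and $R_t(h)$.
We assume that some $h^*\in\calH$ minimizes $R_*$, and write $R^*=R_*(h^*)$. An
instance is \emph{noiseless with target $h$} if $\eta_*^x=h(x)$ for all $x$. Let
$\rho(h,h')=\nu(h\ne h')$ and $B(h,r)=\{h'\in\calH:\rho(h,h')\le r\}$. A tilde
hides factors polylogarithmic in $1/(\eps\delta)$, where $\delta$ is the failure
probability, and constants depending on $\calH$ and $\alpha$.

\paragraph{Disagreement coefficient:}
Let $\Dis(V)$ be the set of points at which two members of $V$ differ, and put
\[
\theta_h(r_0)=\max\Big\{1,\ \sup_{r\ge r_0}\frac{\nu(\Dis(B(h,r)))}{r}\Big\},
\qquad \theta^*=\theta_{h^*}(R^*+\eps).
\]

\paragraph{Star number:}
Points $z_1,\dots,z_M$ form a \emph{star} with center $g\in\calH$ if, for each $i$,
some $h\in\calH$ differs from $g$ at $z_i$ and at no other $z_j$. The star number
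$\mathfrak s$ is the supremum of such $M$. It is finite for thresholds, and infinite
for intervals and for halfspaces in the plane. By \citep[Theorem 10]{hy15},
\begin{equation}\label{eq:star}
\nu(\Dis(B(h,r)))\le\mathfrak s\,r\qquad\text{for all $\nu$, $h\in\calH$ and $r>0$.}
\end{equation}

\paragraph{Achievable exponents:}
Fix $\calH$ and $\alpha\in(0,1/2)$. A nondecreasing function
$\kappa:[0,\alpha]\to[0,\infty)$ is \emph{achievable} if there are a constant
$A\ge1$ and a learner with inputs $n,\eps,\delta$ such that the following holds. Let
$\eps,\delta\in(0,1/2)$, $\Lambda=A\log^A(1/(\eps\delta))$ and
$n\ge\Lambda\eps^{-2}$. Then for every $\mathcal D_*$ and every adversary with
$C\le\alpha n$, with probability at least $1-\delta$,
\[
R_*(\hout)-R^*\le\eps+A\frac{R^*C}{n}
\qquad\text{and}\qquad
\#\text{labels}\le\Lambda\,L^*\,\eps^{-\kappa(C/n)}.
\]

\section{A Lower Bound in the Corrupted Setting}\label{sec:lower}

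The lower bound needs targets of every difficulty that all resemble one hard
target. A \emph{ladder} of height $J$ and slack $W\ge1$ consists of a marginal
$\nu$, a hypothesis $h_0\in\calH$, and hypotheses $h_{j,v}\in\calH$ for
$j\in[J]$ and $v\in[2^j]$. For each level $j$ we require that
\begin{itemize}
\item the $2^j$ sets $\{h_{j,v}\ne h_0\}$ are disjoint up to $\nu$-null sets, and
each has mass at least $2^{-j}/W$;
\item $\theta_{h_{j,v}}(r)\le W2^j$ for all $v$ and all $r>0$.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a ladder with $2\eps<2^{-J}/W$. Let $k\ge1$, $\delta<1/(2k+4)$,
$\Gamma_1,\dots,\Gamma_k\ge1$, and let $C_0,\dots,C_k\ge0$ satisfy
$2C_0+C_1+\dots+C_k\ge n$. Suppose that, on every noiseless instance with marginal
$\nu$ and target in the ladder, a learner satisfies:
\begin{enumerate}
\item[(a)] if $C\le C_0$, then $R_*(\hout)\le\eps$ with probability at least
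$1-\delta$;
\item[(b)] for each $i\in[k]$, if $C\le C_i$, then it requests at most
$\Gamma_i\theta^*$ labels with probability at least $1-\delta$.
\end{enumerate}
Then
\[
\prod_{i=1}^k\Gamma_i\ \ge\ \frac{2^J}{2(k+1)(4W)^k}.
\]
\end{theorem}

\paragraph{Proof Sketch}
Cut the stream into windows of lengths $C_1,\dots,C_k,2C_0$ and run the learner on
clean labels from $h_0$. If it has bought $L$ labels before window $i$, it has
missed half of the targets on a level with about $2L$ members. These targets have
$\theta^*=O(WL)$, and the adversary can hide any one of them throughout window $i$.
So the label count grows by a factor $O(W\Gamma_i)$ at most. The count must reach
about $2^J$ before the last window, which the adversary can fill with fair coins at
cost $1/2$ per round. The full proof is in Appendix~\ref{app:lower}.

\begin{corollary}[Intervals]\label{cor:int}
Let $\calH$ be the subintervals of $[0,1]$, with uniform $\nu$ and noiseless targets.
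Let $\eps<1/8$ and $\alpha\in(0,1/2)$, and let $n$ be arbitrary. Suppose that whenever
$C\le\alpha n$, with probability at least $1-\delta$, a learner has error at most
$\eps$ and requests at most $\Gamma\theta^*$ labels, where $\Gamma\ge1$. If
$k=k_\alpha$ and $\delta<1/(2k+4)$, then
\[
\Gamma\ge\tfrac1{256}\,\eps^{-1/k}.
\]
If the error bound is required only for $C=0$, the same holds with
$k=\lceil1/\alpha\rceil$.
\end{corollary}

\begin{proof}
Let $h_0$ be empty and let the $h_{j,v}$ be the dyadic intervals of length $2^{-j}$.
An interval within distance $r<2^{-j}$ of $h_{j,v}$ overlaps it, so each endpoint
has moved by at most $r$. Hence $\theta_{h_{j,v}}\le\max\{4,2^j\}$, and this is a
ladder with $W=2$. Take the largest $J$ with $2^J<1/(4\eps)$. Apply
Theorem~\ref{thm:lower} with $C_1=\dots=C_k=\alpha n$, and with $C_0=\alpha n$ or
$C_0=0$ respectively. It gives
$\Gamma^k\ge1/(16(k+1)8^k\eps)\ge256^{-k}/\eps$.
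\end{proof}

\paragraph{Discussion on the threshold $1/3$:}
For $\alpha\ge1/3$ we have $k_\alpha=1$, and the proof uses (b) only on level $j=2$.
So a learner that is accurate on all intervals for $C\le n/3$ can be forced, with
constant probability, to buy $\Omega(1/\eps)$ labels on a target of length $1/4$.
This is the passive rate, although $\theta^*\le4$ for that target.

\section{General Classes in the Corrupted Setting}\label{sec:general}

A large star does not immediately give a ladder. The hypotheses around its center
may be centers of large stars themselves, and then they are not easy targets. Finite
VC dimension prevents this from continuing indefinitely.

\begin{theorem}[Ladders exist]\label{thm:ladder}
If $d<\infty$ and $\mathfrak s=\infty$, there is a constant $A_\calH$ such that,
for every $J\ge1$, the class has a ladder of height $J$ and slack at most
$A_\calH J$.
\end{theorem}

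\paragraph{Proof Sketch}
Ramsey's theorem gives long stars on which the possible labelings of a subsequence
depend only on its length. There is a largest number of widely separated points
that a hypothesis can flip. We let $h_0$ use all of these flips but one, on heavy
points. A hypothesis that uses the last flip on a light point is then isolated.
The full proof is in Appendix~\ref{app:ladder}.

\begin{corollary}\label{cor:nec}
If $\mathfrak s=\infty$, every achievable $\kappa$ satisfies
\begin{equation}\label{eq:cover}
\sum_{i=1}^k\kappa(a_i)\ge1\quad\text{for all $k$ and all
$a_1,\dots,a_k\in(0,\alpha]$ with }\sum_{i=1}^k a_i\ge1-2\alpha.
\end{equation}
\end{corollary}

\begin{proof}
Fix the $a_i$ and $\delta=1/(2k+5)$. Take the largest $J$ with
$2\eps A_\calH J2^J<1$, so that $2^J=\widetilde\Omega(1/\eps)$ and $W=\otil(1)$.
On noiseless instances $R^*=0$ and $L^*=\theta^*$. Thus Theorem~\ref{thm:lower}
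applies with $C_0=\alpha n$, $C_i=a_in$ and $\Gamma_i=\Lambda\eps^{-\kappa(a_i)}$.
It gives $\eps^{-\sum_i\kappa(a_i)}=\widetilde\Omega(1/\eps)$. Now let $\eps\to0$.
\end{proof}

\section{Matching algorithm - RampCAL}\label{sec:algo}

\subsection{Algorithm}

The lower bound suggests raising the spending according to a fixed plan. A
\emph{schedule} is a nondecreasing function $u:[0,\infty)\to[0,1]$ with $u(0)=0$
and $u(T)=1$ for some $T\in(0,1-2\alpha)$. Its modulus is
\[
\omega_u(a)=\sup_{t\ge0}\big(u(t+a)-u(t)\big).
\]
RampCAL (Algorithm~\ref{alg}) keeps a list $G_b$ of \emph{centers} and samples around
each of them at all scales. A hypothesis may become a center only if its estimated
disagreement coefficient is at most $\eps^{-u(\tau_b)}$. The \emph{clock} $\tau_b$
advances only as far as the labels contradict all affordable hypotheses. Once a
neighborhood of the best hypothesis is affordable, only corruption moves the clock.

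\begin{algorithm}[t]
\caption{RampCAL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,\eps,\delta,\alpha$, and a schedule $u$ with its $T$.
\STATE \textbf{Initialize:} $\gamma=(1-2\alpha-T)/20$,
$\ell=\lceil\log_2(1/\eps)\rceil$, $K=\lceil(\ell+2)/\gamma\rceil$,
$n_0=\lfloor\gamma n\rfloor$, $N=\lfloor(n-4n_0)/K\rfloor$, $\mu=N/n$,
$\calR=\{2^j\eps:0\le j\le\ell\}$, $G_1=\emptyset$, $\tau_1=0$, and
$\beta=A_0d\log(2d/(\eps\delta))$ for a large constant $A_0=A_0(\gamma)$.
Draw independent uniform $\xi_t\in[0,1]$.
\STATE ($n_0$ rounds, no labels) Form $\calF\subseteq\calH$ from one hypothesis for
each labeling that $\calH$ induces on the first $\lceil\beta/\eps\rceil$ points.
\STATE ($n_0$ rounds, no labels) Let $\hrho$ be the empirical version of $\rho$.
Put $\hat B(g,r)=\{h\in\calF:\hrho(g,h)\le r\}$ and $U(g,r)=\Dis(\hat B(g,6r))$.
\STATE ($n_0$ rounds, no labels) Let $\hat\nu$ be the empirical measure. Put
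$\hat\theta(g)=\max\{1,\max_{r\in\calR}\hat\nu(U(g,r))/r\}$.
\FOR{$b=1,\dots,K$}
\STATE In the next $N$ rounds $\calI_b$, request $y_t$ if $x_t\in U(g,r)$ and
$\xi_t\le\beta/(rN)$ for some $g\in G_b$, $r\in\calR$.
\STATE Compute the scores $s_b(h,r)$ defined in \eqref{eq:score}.
\STATE Put $E_b=\{h\in\calF:\hat\theta(h)\le\eps^{-u(\tau_b)}\}$ and
$\calP_b=\{(h,r)\in\calF\times\calR:\hat B(h,2r)\subseteq E_b\}$.
\STATE Put $m_b=\min_{(h,r)\in\calP_b}s_b(h,r)$, or $m_b=1$ if $\calP_b=\emptyset$.
Put $\tau_{b+1}=\tau_b+\mu\max\{m_b-2\gamma,0\}$.
\STATE Form $G_{b+1}$ by adding the following to $G_b$, when they exist: the
hypothesis of one pair attaining $m_b$, and for each $r\in\calR$ one minimizer of
$s_b(\cdot,r)$ over $E_b$.
\ENDFOR
\STATE Put $V_r=\{h\in\calF:\mu\sum_b s_b(h,r)\le\alpha+2\gamma\}$. Let $\hat r$ be
the least $r\in\calR$ with $V_r\ne\emptyset$. Pick $\hat g\in V_{\hat r}$ and put
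$V=\hat B(\hat g,\hat r)$.
\STATE ($n_0$ rounds) Request $y_t$ if $x_t\in\Dis(V)$ and
$\xi_t\le q:=\beta\hat r/(\eps^2n_0)$.
\STATE \textbf{Output:} a member of $V$ with the fewest mistakes on these last labels.
\end{algorithmic}
\end{algorithm}

It remains to define the scores. Consider $h,h'\in\calF$ with $\hrho(h,h')>\eps$.
The \emph{scale} of this pair is the $r\in\calR$ with $r<\hrho(h,h')\le2r$. Among
the rounds $t\in\calI_b$ with $\xi_t\le\beta/(rN)$ and $h(x_t)\ne h'(x_t)$, let
$\hat p_b(h,h')$ be the fraction in which $h(x_t)\ne y_t$. If there are no such
rounds, set it to $1/2$. Thus
\begin{equation}\label{eq:sym}
\hat p_b(h,h')+\hat p_b(h',h)=1.
\end{equation}
The pair is \emph{watched} in block $b$ if some $g\in G_b$ is within $\hrho$-distance
$2\hrho(h,h')$ of $h$ or of $h'$. In that case $h,h'\in\hat B(g,6r)$, so the labels
needed for $\hat p_b(h,h')$ have been requested. For $h\in\calF$ and $r\in\calR$, put
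\begin{equation}\label{eq:score}
s_b(h,r)=\max\{\hat p_b(h,h'):\ (h,h')\text{ is watched in block $b$},\
\hrho(h,h')>r\},
\end{equation}
with $\max\emptyset=0$. Scores are nonincreasing in $r$ and vanish at the largest
scale. So the sets $V_r$ grow with $r$, and $\hat r$ exists.

\begin{theorem}[RampCAL]\label{thm:upper}
Let $\alpha\in(0,1/2)$ and let $u$ be a schedule. There is a constant $A_1$,
depending only on $\alpha$ and $T$, with the following property. Suppose that
$\eps,\delta\in(0,1/2)$, $C\le\alpha n$ and
$n\ge A_1\beta\,(R^*/\eps^2+\ell/\eps)$. Then with probability at least $1-\delta$,
\[
R_*(\hout)-R^*\le A_1\Big(\eps+\frac{R^*C}{n}\Big),
\]
and the number of labels is at most
\[
A_1\beta\Big(L^*+\ell^4\min\Big\{\mathfrak s,\ \theta^*\Big(1+\frac{R^*}{\eps}\Big)
\eps^{-\omega_u(C/n+1/\ell)}\Big\}\Big).
\]
\end{theorem}

Combined with Corollary~\ref{cor:nec}, this gives our main result. The schedules
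are chosen in Appendix~\ref{app:cor}.

\begin{corollary}[The exact price]\label{cor:main}
Let $\calH$ be a VC class and $\alpha\in(0,1/2)$. If $\mathfrak s<\infty$, then
$\kappa\equiv0$ is achievable. If $\mathfrak s=\infty$, the following hold.
\begin{enumerate}
\item A constant $\kappa$ is achievable if and only if
$\kappa\ge1/(\lceil1/\alpha\rceil-2)$. Moreover,
$\kappa(a)=\min\{1/k_\alpha,\lambda a\}$ is achievable for some
$\lambda=\lambda(\alpha)$.
\item The function $\kappa(a)=\lambda a$ is achievable if $\lambda>1/(1-2\alpha)$,
and is not achievable if $\lambda<1/(1-2\alpha)$.
\item Let $\kappa$ be nondecreasing with $\kappa(a)\to0$ as $a\to0$. Then
$\kappa+\zeta$ is achievable for every $\zeta>0$ if and only if \eqref{eq:cover} holds.
\end{enumerate}
\end{corollary}

\paragraph{Comparison with CALruption:}
Take $\mathfrak s=\infty$, $R^*=0$ and $n=\widetilde\Theta(\eps^{-2})$, where
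\citep{cdj21} gives $\otil(\theta^*(1+C))$ labels. For $C\le\alpha n$, error $\eps$
is attainable with
\[
\otil\big(\theta^*(1+C)^{p}\big)\ \text{labels}\qquad\text{if and only if}\qquad
p\ge\frac1{2k_\alpha}.
\]
Necessity follows from Theorems~\ref{thm:lower} and~\ref{thm:ladder} with
$\Gamma_i=\otil(\eps^{-2p})$. For sufficiency, use part 1 of the corollary. If
$C\le n/\ell$, then $\eps^{-\lambda C/n}=O(1)$. Otherwise
$\eps^{-1/k_\alpha}=\otil(C^{1/(2k_\alpha)})$. With the weaker accuracy
$\eps+O(C/n)$ of CALruption, taking $C_0=0$ shows that
$p\ge1/(2\lceil1/\alpha\rceil)$ is still necessary.

\paragraph{Comparison with passive learning:}
Theorem~\ref{thm:upper} has the accuracy that \citep{cdj21} prove for passive
learning, and the same unlabeled sample size up to logarithms. Their conclusion asks
for both properties. Since the lower bound holds for all $n$, a longer stream does
not improve the exponent.

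\subsection{Proof sketch for Theorem~\ref{thm:upper}}

The full proof is in Appendix~\ref{app:upper}. Its core is a deterministic statement
(Lemma~\ref{lem:key}), valid for any labels. Fix two hypotheses $f,h$ at distance
more than $r$. The distance from $f$ to the nearest center can halve only
$O(\ell)$ times before it is of order $r$. In all other blocks,
\[
s_b(f,r)+s_b(h,r)+m_b\one\{\tau_b<T\}\ge1.
\]
So each unit of time is charged to $f$, to $h$, or to the clock.

\textbf{Correctness.} The clock absorbs about $T<1-2\alpha$ units, so $f$ and $h$
cannot both be charged only about $\alpha$. These are the same three quantities
that bound the window lengths in Theorem~\ref{thm:lower}, which is why the bounds
meet. It follows that $V$ lies within distance $O(R^*+\eps)$ of $h^*$. This is
enough if $C=\Omega(n)$. Otherwise $V$ contains the best member of $\calF$, and the
last step finds a hypothesis that is nearly as good.

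\textbf{Sample complexity.} Once $\eps^{-u(\tau_b)}$ exceeds a constant multiple of
$\theta^*(1+R^*/\eps)$, the clock can advance by at most $C/n$. This bounds the cost
of every center, and there are $O(\ell^2)$ centers.

\section{Conclusion and future works}

For every VC class we found the optimal exponent of the overhead that corruption
adds to the RobustCAL bound. It is zero if the star number is finite, and
$1/(\lceil1/\alpha\rceil-2)$ otherwise. We did not optimize the logarithmic
factors, and RampCAL is not computationally efficient. Our hard instances are
noiseless, while Theorem~\ref{thm:upper} shows that the polynomial overhead
disappears once $R^*\ge\eps^{1-1/k_\alpha}$. The exact price at each intermediate
value of $R^*$ remains open. So does the price for a given fixed marginal.

\appendix

\section{Analysis for the Lower Bound: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

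Partition the rounds into consecutive, possibly empty, windows
$\calI_0,\dots,\calI_{k+1}$ with
\[
|\calI_0|\le k+1,\qquad|\calI_i|\le C_i\quad(i\in[k]),\qquad|\calI_{k+1}|\le2C_0.
\]
This is possible because rounding down $C_1,\dots,C_k,2C_0$ loses at most $k+1$
rounds. Put $L_0=k+1$ and $L_i=4W\Gamma_iL_{i-1}$. If the theorem fails, then
$2L_k\le2^J$. We derive a contradiction from this.

Couple all runs by using the same $x_1,\dots,x_n$ and the same internal randomness.
The \emph{reference run} has target $h_0$ and no corruption. Let $Q_i$ be the number
of labels it requests up to the end of $\calI_i$. Clearly $Q_0\le L_0$.

\textbf{The label count grows slowly.} Fix $i\in[k]$ and let
$\mathsf{Over}_i=\{Q_{i-1}\le L_{i-1},\ Q_i>L_i\}$. Let $j$ be least with
$2^j\ge2L_{i-1}$. Then $j\in[J]$ and $2^j<4L_{i-1}$. For $v\in[2^j]$, let
$\mathsf{Miss}_v$ be the event that, before $\calI_i$, the reference run requests no
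label in $\{h_{j,v}\ne h_0\}$. These sets are disjoint, so on $\mathsf{Over}_i$ at
least half of the events $\mathsf{Miss}_v$ occur, almost surely.

Consider target $h_{j,v}$ and the adversary that labels by $h_0$ during $\calI_i$ and
does nothing else. It is oblivious and has $C\le C_i$. On $\mathsf{Miss}_v$, this run
coincides with the reference run up to the end of $\calI_i$. On
$\mathsf{Over}_i\cap\mathsf{Miss}_v$ it therefore requests more than
$L_i\ge\Gamma_iW2^j\ge\Gamma_i\theta^*$ labels. By (b),
$\fP(\mathsf{Over}_i\cap\mathsf{Miss}_v)\le\delta$. Averaging over $v$ gives
$\fP(\mathsf{Over}_i)\le2\delta$. Hence
\[
\fP(Q_k\le L_k)\ge1-2k\delta.
\]

\textbf{The last window comes too late.} For $v\in[2^J]$, let $\mathsf{Miss}'_v$ be
the event that, before $\calI_{k+1}$, the reference run requests no label in
$\{h_{J,v}\ne h_0\}$. Since $2L_k\le2^J$, averaging gives a $v$ with
$\fP(\mathsf{Miss}'_v)\ge(1-2k\delta)/2>2\delta$.

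Consider the two targets $h_0$ and $h_{J,v}$. For each, let the adversary set
$\eta_t\equiv1/2$ during $\calI_{k+1}$ and do nothing else. This costs
$|\calI_{k+1}|/2\le C_0$. Use the same coins for these labels in both runs. On
$\mathsf{Miss}'_v$ the two runs have the same output. Since
$\rho(h_0,h_{J,v})>2\eps$, this output has error above $\eps$ for at least one
target. By (a), $\fP(\mathsf{Miss}'_v)\le2\delta$, a contradiction. \qed

\section{Analysis for General Classes: Proof of Theorem~\ref{thm:ladder}}
\label{app:ladder}

\textbf{Homogeneous stars.} Regard a star with center $g$ as an ordered sequence.
The \emph{word} of $h$ on a subsequence has a $1$ where $h$ differs from $g$, and a
$0$ elsewhere. The \emph{trace} of the subsequence is the set of words of all
$h\in\calH$. A star of length $M$ has \emph{type} $(\calT_1,\dots,\calT_M)$ if, for
each $i$, all its subsequences of length $i$ have trace $\calT_i$.

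A subsequence of a star is a star, and there are finitely many possible traces of
each length. Applying the finite Ramsey theorem to the $i$-element subsets of a
long enough star, for $i=1,\dots,M$ in turn, gives a star of length $M$ that has a
type. There are finitely many types of each length, and deleting a point shows that
a prefix of a type is a type. By K\H{o}nig's lemma there is an infinite sequence
$\calT_1,\calT_2,\dots$ all of whose prefixes are types. Put
$\calT=\bigcup_i\calT_i$.

Every nonempty subsequence of a word of $\calT$ is in $\calT$. Write
$w_{i,m}=(0^m1)^i0^m$. By the star property, $w_{1,m}\in\calT$ for all $m\ge1$. On
the other hand $w_{d+1,1}\notin\calT$: this word contains every word of length $d+1$
as a subsequence, and no $d+1$ points are shattered. So there is a largest
$i_0\in[d]$ such that $w_{i_0,m}\in\calT$ for all $m\ge1$. Fix $m\ge1$ with
\[
w_{i_0+1,m}\notin\calT.
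\]
Neither $i_0$ nor $m$ depends on $J$.

\textbf{The ladder.} Take a star whose type is a prefix of $(\calT_i)$ and which
consists of consecutive groups
\[
P,\ Z_1,\ S_1,\ Z_2,\ S_2,\ \dots,\ Z_J,\ S_J.
\]
Here $|P|$ is the length of $w_{i_0-1,m}$, $|Z_j|=2^j$ and $|S_j|=m$. Put
$W=|P|+(m+1)J$. Give mass $1/W$ to each point of $P$ and of the $S_j$, and mass
$2^{-j}/W$ to each point of $Z_j$. The total mass is one.

Let $h_0$ have the word $w_{i_0-1,m}$ on $P$, followed by zeros. Let $h_{j,v}$ have
the same word, except for a $1$ at the $v$-th point $z$ of $Z_j$. These hypotheses
exist, because their words are subsequences of $w_{i_0,m'}$ for large $m'$. On the
support, $h_{j,v}$ differs from $h_0$ only at $z$. This gives the first ladder
property.

Suppose $\rho(h,h_{j,v})<2^{-j}/W$. Then $h$ agrees with $h_{j,v}$ on $P$, on all the
$S_i$, and on $Z_1,\dots,Z_j$. If it differed at some $z'\in Z_{j'}$ with $j'>j$, its
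word on the subsequence $P,z,S_j,z',S_{j'}$ would be
\[
w_{i_0-1,m}\,1\,0^m\,1\,0^m=w_{i_0+1,m},
\]
which is impossible. So $h=h_{j,v}$ on the support. Hence
$\nu(\Dis(B(h_{j,v},r)))=0$ for $r<2^{-j}/W$, and $\theta_{h_{j,v}}(r)\le W2^j$ for
all $r>0$. Take $A_\calH=|P|+m+1$. \qed

\section{Analysis for Algorithm~\ref{alg}}\label{app:upper}

\subsection{Notations}

Constants in $O(\cdot)$ may depend on $\gamma$. Put $\sigma=R^*+\eps$ and
$\bar c_b=\frac1N\sum_{t\in\calI_b}c_t$, so that $\mu\sum_b\bar c_b\le C/n$. Let
$f^*$ minimize $R_*$ over $\calF$. Let $r^*$ be the least element of $\calR$ that is
at least $\min\{1,4\sigma/\gamma\}$. Then $r^*\le8\sigma/\gamma$. For $A_1$ large
enough, the assumption on $n$ and the choice of $K$ give
\begin{equation}\label{eq:sizes}
N\ge\frac\beta\eps,\qquad
n_0\ge\max\Big\{\frac{\beta r^*}{\eps^2},\frac{\gamma n}2\Big\},\qquad
1-5\gamma\le\mu K\le1,\qquad\mu(\ell+2)\le\gamma.
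\end{equation}

When $\rho(h,h')>0$, let $p_t(h,h')$ be the probability that $h(x_t)\ne y_t$ given
$h(x_t)\ne h'(x_t)$. Define $p_*(h,h')$ in the same way under $\mathcal D_*$. The
marginal is never corrupted, and exactly one of $h,h'$ errs where they differ.
Therefore
\begin{equation}\label{eq:corr}
|p_t(h,h')-p_*(h,h')|\le c_t,\qquad
R_t(h)-R_t(h')=\rho(h,h')\,(2p_t(h,h')-1).
\end{equation}
The identity also holds with $*$ in place of $t$. So corruption changes a risk
difference by at most $2\rho(h,h')c_t$, as in \citep[Lemma A.2]{cdj21}.

\subsection{High probability events}

\begin{lemma}\label{lem:events}
For $A_0$ large enough, the following all hold with probability at least
$1-\delta/2$.
\begin{itemize}
\item[$\calE_1$:] $R_*(f^*)\le\sigma$.
\item[$\calE_2$:] $\hrho\le2\rho+\eps/2$ and $\rho\le2\hrho+\eps/2$ on all pairs
from $\calF$.
\item[$\calE_3$:] $\hat\nu(U)\le2\nu(U)+\eps/2$ and $\nu(U)\le2\hat\nu(U)+\eps/2$ for
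all $U=U(g,r)$ with $g\in\calF$, $r\in\calR$.
\item[$\calE_4$:] $|\hat p_b(h,h')-p_*(h,h')|\le\bar c_b+\gamma$ for all $b$ and all
pairs from $\calF$ with $\hrho(h,h')>\eps$.
\item[$\calE_5$:] For all $b$, $g\in\calF$ and $r\in\calR$, at most
$6\beta\hat\theta(g)$ rounds of $\calI_b$ have $x_t\in U(g,r)$ and
$\xi_t\le\beta/(rN)$.
\end{itemize}
\end{lemma}

We will use two consequences of $\calE_2$. If $\hrho>\eps$, then $\rho\ge\hrho/4$.
If $\hrho\le r$ and $r\ge\eps$, then $\rho\le3r$.

\begin{proof}
The sets $\{h\ne h^*\}$, $h\in\calH$, have VC dimension $d$. By the $\eps$-net
theorem \citep{behw89}, a sample of $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ points
meets all those of mass above $\eps$, with probability at least $1-\delta/4$. Then
the member of $\calF$ that labels the first $\lceil\beta/\eps\rceil$ points as $h^*$
does is within distance $\eps$ of $h^*$. This gives $\calE_1$.

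For the other events we use Bernstein's inequality in the following form. If $X$ is
a sum of independent Bernoulli variables, $\mathbb EX\le M$ and $0<z\le1$, then
\begin{equation}\label{eq:chern}
\fP(|X-\mathbb EX|\ge zM)\le2e^{-z^2M/3}.
\end{equation}
In each application we condition on the earlier unlabeled segments, which fix the
sets involved, and assume that their events hold.

For $\calE_2$ and $\calE_3$, apply \eqref{eq:chern} to each relevant set $S$, with
$z=1/2$ and $M=n_0(\nu(S)+\eps/2)\ge\beta/2$.

For $\calE_4$, note that $\hat p_b(h,h')$ is defined whether or not the pair is
watched. For a pair of scale $r$ it is a ratio $Y/Z$ of two Bernoulli sums. Their
means are $\mathbb EZ=M:=\beta\rho(h,h')/r\ge\beta/4$ and $\mathbb EY=M\bar p$, where
$\bar p$ is the average of $p_t(h,h')$ over $\calI_b$. Apply \eqref{eq:chern} to
both with $z=\gamma/4$. Outside the failure events,
\[
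|Y/Z-\bar p|=\frac{|Y-\bar pZ|}{Z}\le\frac{\gamma/2}{1-\gamma/4}\le\gamma.
\]
By \eqref{eq:corr}, $|\bar p-p_*(h,h')|\le\bar c_b$.

For $\calE_5$, event $\calE_3$ gives $\nu(U(g,r))\le3r\hat\theta(g)$. So we may take
$z=1$ and $M=3\beta\hat\theta(g)$.

There are $O(K\ell|\calF|^2)$ applications, and each fails with probability at most
$2e^{-\gamma^2\beta/192}$. Sauer's lemma gives $|\calF|\le(\beta/\eps+2)^d$, so
$\log(K\ell|\calF|^2/\delta)=O(d\log(2A_0d/(\eps\delta)))$. As $\beta$ is linear in
$A_0$, the union bound is at most $\delta/4$ for large $A_0$.
\end{proof}

\subsection{Charging the blocks}

The next lemma holds for arbitrary labels and uses none of the events above.

\begin{lemma}\label{lem:key}
Fix $f\in\calF$ and $r\in\calR$. In all but at most $\ell+1$ blocks $b$, one of the
following holds:
\begin{enumerate}
\item[(i)] every pair $(f,h)$ with $\hrho(f,h)>r$ is watched;
\item[(ii)] $s_b(h,r)\ge1-s_b(f,r)$ for every $h\in\calF$, including $h=f$;
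\item[(iii)] $\tau_b<T$ and $m_b\ge1-s_b(f,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_b=\min_{g\in G_b}\hrho(g,f)$, with $D_b=\infty$ if $G_b$ is empty. This
sequence is nonincreasing. Call $b$ \emph{exceptional} if $D_b>2r$ and
$D_{b+1}<D_b/2$. At most one exceptional block has $D_b=\infty$. At most $\ell$ have
$2\eps<D_b\le1$.

Let $b$ be any other block. Call $h$ \emph{far} if $\hrho(h,f)\ge D_b/2$. If $h$ is
far and $\hrho(h,f)>\eps$, then $(f,h)$ is watched. So (i) holds if $D_b\le2r$.

Assume now that $D_b>2r$. Since $b$ is not exceptional, every center added at the
end of block $b$ is far. For a far $h$, the pair $(f,h)$ is watched and
$\hrho(f,h)>r$. By \eqref{eq:sym}, $\hat p_b(h,f)\ge1-s_b(f,r)$. Consequently
\begin{equation}\label{eq:far}
s_b(h,r')\ge1-s_b(f,r)\qquad\text{for all far $h$ and all $r'\in\calR$ with }
r'<\hrho(h,f).
\end{equation}
Taking $r'=r$ proves the inequality in (ii) for all far $h$. The inequality also
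holds for all $h\in E_b$, because a minimizer of $s_b(\cdot,r)$ over $E_b$ is added
as a center and is therefore far.

If (ii) fails, there is thus some $h'\notin E_b$ with $\hrho(h',f)<D_b/2$. Since
$\hat\theta(h')\le1/\eps$, we have $u(\tau_b)<1$, and so $\tau_b<T$. If $\calP_b$ is
empty, then $m_b=1$ and (iii) holds. Otherwise let $(g,r')$ be the chosen pair
attaining $m_b$. Then $g$ is far. Also $h'\notin\hat B(g,2r')$, because this ball
lies in $E_b$. Therefore
\[
2r'<\hrho(g,h')\le\hrho(g,f)+\hrho(f,h')<2\hrho(g,f).
\]
By \eqref{eq:far}, $m_b=s_b(g,r')\ge1-s_b(f,r)$, which is (iii).
\end{proof}

\begin{lemma}\label{lem:diam}
Let $r\in\calR$ and $f\in V_r$.
\begin{enumerate}
\item[(a)] Every $h\in V_r$ satisfies $\hrho(f,h)\le r$.
\item[(b)] If $\calE_2$ and $\calE_4$ hold and $C<3\gamma n$, then
$\hrho(f,f^*)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m_b'=m_b\one\{\tau_b<T\}$. The blocks with $\tau_b<T$ form an initial segment,
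and at its end the clock is below $T+\mu$. Hence $\mu\sum_bm_b'\le T+\mu+2\gamma$.
Let $\mathcal B$ be the set of blocks in which one of the alternatives of
Lemma~\ref{lem:key} holds for $f$ and $r$. By \eqref{eq:sizes},
\begin{equation}\label{eq:time}
\mu\sum_{b\in\mathcal B}(1-m_b')\ \ge\ \mu K-\mu(\ell+2)-T-2\gamma\ \ge\
1-T-8\gamma\ =\ 2\alpha+12\gamma.
\end{equation}

(a) Suppose $\hrho(f,h)>r$. Each alternative implies
$s_b(f,r)+s_b(h,r)\ge1-m_b'$, where for (i) we use \eqref{eq:sym}. Multiply by $\mu$
and sum over $\mathcal B$. As $f,h\in V_r$, \eqref{eq:time} gives
$2\alpha+4\gamma\ge2\alpha+12\gamma$, a contradiction.

(b) Suppose $\hrho(f,f^*)>r$. Since $R_*(f)\ge R_*(f^*)$, \eqref{eq:corr} gives
$p_*(f,f^*)\ge1/2$. In case (i), $\calE_4$ then gives
$s_b(f,r)\ge1/2-\bar c_b-\gamma$. In case (ii), $s_b(f,r)\ge1/2$. In case (iii),
$s_b(f,r)\ge1-m_b'$. In all three cases,
\[
2s_b(f,r)\ge1-m_b'-2\bar c_b-2\gamma.
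\]
Summing as before gives $2\alpha+4\gamma\ge2\alpha+10\gamma-2C/n$. So
$C\ge3\gamma n$, a contradiction.
\end{proof}

\subsection{Main proof for Theorem~\ref{thm:upper}}

Assume $\calE_1,\dots,\calE_5$.

\textbf{Localization.} Suppose $\hrho(f^*,h)>r^*$. Then $r^*<1$, so
$r^*\ge4\sigma/\gamma$ and $\rho(f^*,h)\ge\sigma/\gamma$. It follows that
$p_*(f^*,h)\le R_*(f^*)/\rho(f^*,h)\le\gamma$. By $\calE_4$,
\begin{equation}\label{eq:truth}
s_b(f^*,r^*)\le\bar c_b+2\gamma\qquad\text{for every }b.
\end{equation}
As $C\le\alpha n$, this gives $f^*\in V_{r^*}$. Hence $\hat r\le r^*$ and
$\hat g\in V_{r^*}$. By Lemma~\ref{lem:diam}(a), $\hrho(\hat g,f^*)\le r^*$, and so
\begin{equation}\label{eq:loc}
V\subseteq\hat B(f^*,2r^*).
\end{equation}
Also $\rho(f^*,h^*)\le R_*(f^*)+R^*\le2\sigma$. For every $r\ge\eps$ we thus have
$\hat B(f^*,r)\subseteq B(h^*,3r+2\sigma)$, and
\begin{equation}\label{eq:dis}
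\nu(\Dis(\hat B(f^*,r)))\le\theta^*(3r+2\sigma).
\end{equation}

\textbf{Correctness.} If $C\ge3\gamma n$, then \eqref{eq:loc} already gives
\[
R_*(\hout)-R_*(f^*)\le\rho(\hout,f^*)\le6r^*\le16\gamma^{-2}\sigma C/n.
\]
Suppose instead that $C<3\gamma n$. Then $f^*\in V$ by Lemma~\ref{lem:diam}(b).
Condition on everything before the last segment, and note that $q\le1$ by
\eqref{eq:sizes}. For $h\in V$ and $t$ in the last segment, put
\[
X_t(h)=\one\{\xi_t\le q\}\big(\one\{h(x_t)\ne y_t\}-\one\{f^*(x_t)\ne y_t\}\big).
\]
This vanishes outside $\Dis(V)$. So $\sum_tX_t(h)$ is the difference between the
observed mistake counts of $h$ and $f^*$, and $\sum_tX_t(\hout)\le0$. Since
$\rho(h,f^*)\le6\hat r$, the sum has variance at most
$6qn_0\hat r=6\beta\hat r^2/\eps^2$. By \eqref{eq:corr}, its mean is at least
\[
qn_0\big(R_*(h)-R_*(f^*)-12\hat rC/n_0\big).
\]
By Bernstein's inequality, it falls more than $qn_0\eps=\beta\hat r/\eps$ below its
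mean with probability at most $e^{-\beta/14}$. A union bound over $V$ shows that,
except with probability $\delta/4$,
\[
R_*(\hout)-R_*(f^*)\le\eps+12r^*C/n_0\le\eps+192\gamma^{-2}\sigma C/n.
\]
In both cases $\calE_1$ gives $R_*(\hout)-R^*=O(\eps+R^*C/n)$.

\textbf{Sample complexity.} Let $h\in\hat B(f^*,2r^*)$ and $r\in\calR$. By
\eqref{eq:dis}, $\nu(U(h,r))\le\theta^*(18r+6r^*+2\sigma)$. With $\calE_3$ this gives
\[
\hat\theta(h)\le\Theta:=\frac{140\,\theta^*\sigma}{\gamma\eps}.
\]
We claim that for all $b\in[K]$,
\begin{equation}\label{eq:cap}
\eps^{-u(\tau_b)}\le\Theta\,\eps^{-\omega_u(C/n+1/\ell)}.
\end{equation}
This is clear if $\eps^{-u(\tau_b)}<\Theta$ for all $b$. Otherwise let $b_0$ be the
first block with $\eps^{-u(\tau_{b_0})}\ge\Theta$. Since $u(0)=0$, we have $b_0>1$.
For $b\ge b_0$ the pair $(f^*,r^*)$ belongs to $\calP_b$. So \eqref{eq:truth} gives
$\tau_{b+1}-\tau_b\le\mu\bar c_b$. Thus $\tau_b\le\tau_{b_0-1}+\mu+C/n$ for all $b$.
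Since $\mu\le1/\ell$ and $\eps^{-u(\tau_{b_0-1})}<\Theta$, the claim follows.

Every center $g$ lies in some $E_b$, so $\hat\theta(g)$ is at most the right side
of \eqref{eq:cap}. Also $U(g,r)\subseteq\Dis(B(g,18r))$, so \eqref{eq:star} and
$\calE_3$ give $\hat\theta(g)\le37\mathfrak s$. There are $K$ blocks, at most
$K(\ell+2)$ centers, and $\ell+1$ scales. By $\calE_5$, the blocks request
\[
O\big(\beta\ell^4\min\{\mathfrak s,\ \Theta\,\eps^{-\omega_u(C/n+1/\ell)}\}\big)
\]
labels in total.

By \eqref{eq:loc} and \eqref{eq:dis}, the number of labels in the last segment has
conditional mean at most
$M=\beta r^*\eps^{-2}\theta^*(6r^*+2\sigma)=O(\beta L^*)$. Since $M\ge\beta$,
\eqref{eq:chern} shows that this number is at most $2M$, except with probability
$\delta/4$. The total failure probability is at most $\delta$. \qed

\section{Choice of Schedule: Proof of Corollary~\ref{cor:main}}\label{app:cor}

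\textbf{Necessity.} Apply Corollary~\ref{cor:nec}. For part 1, take $k=k_\alpha$ and
all $a_i=\alpha$, noting that $k_\alpha\alpha\ge1-2\alpha$. For part 2, take any
$a_i\in(0,\alpha]$ that sum to $1-2\alpha$. For part 3, apply it to $\kappa+\zeta$
and let $\zeta\to0$.

\textbf{Sufficiency.} We may assume $A_1\ge1$. Run RampCAL with $\eps/A_1$ in place of
$\eps$. This gives the required accuracy. It changes the other bounds only by
constant factors, because $\omega_u\le1$ and $\theta_h(r/A_1)\le A_1\theta_h(r)$. If
$\mathfrak s<\infty$, any schedule gives $\otil(L^*)$ labels. If $u$ is
$\lambda$-Lipschitz, then
$\eps^{-\omega_u(a+1/\ell)}\le2^\lambda\eps^{-\omega_u(a)}$, so $\omega_u$ is
achievable.

For part 1, put $k=k_\alpha$ and $\Delta=(1-(k+1)\alpha)/2$. Since
$(k+1)\alpha<1\le(k+2)\alpha$, we have $0<\Delta<\alpha$. Let $u$ have slope
$\lambda=1/(k\Delta)$ on the intervals $[i\alpha,i\alpha+\Delta]$ for $0\le i<k$, and
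be flat elsewhere. It reaches $1$ at
$T=(k-1)\alpha+\Delta=1-2\alpha-\Delta$. An interval of length $a\le\alpha$ meets the
sloped parts in total length at most $\min\{a,\Delta\}$. Hence
$\omega_u(a)\le\min\{\lambda a,1/k\}$.

For part 2, take $u(t)=\min\{1,\lambda t\}$ and $T=1/\lambda$.

For part 3, define
\[
\phi(t)=\inf\Big\{\sum_i\kappa(a_i):\ a_i\in(0,\alpha],\ \sum_ia_i\ge t\Big\},
\]
where the infimum is over finite, possibly empty, families. Then $\phi$ is
nondecreasing and subadditive, $\phi(0)=0$, and $\phi\le\kappa$ on $[0,\alpha]$. By
\eqref{eq:cover}, $\phi(1-2\alpha)\ge1$. Take $0<z<\min\{\alpha,1-2\alpha\}$ with
$\kappa(z)<1$, and put $T=1-2\alpha-z$. Subadditivity gives
$\phi(T)\ge1-\kappa(z)$. So $u=\min\{1,\phi/(1-\kappa(z))\}$ is a schedule. When
$1/\ell\le z$ and $a\le\alpha$,
\[
\omega_u(a+1/\ell)\le\frac{\kappa(a)+\kappa(z)}{1-\kappa(z)}.
\]
For $z$ small enough, this is at most $\kappa(a)+\zeta$ for all $a\le\alpha$. When
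$1/\ell>z$, we have $1/\eps\le2^{1/z}$, and the overhead is absorbed in the constant.
\qed

\end{document}
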